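\documentclass[a4paper]{amsart}
\usepackage{mathtools,amssymb}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathbb{F}}
\newcommand\E{\mathbb{E}}
\newcommand\T{^{\mathsf T}}
\DeclareMathOperator{\conv}{co}
\DeclareMathOperator{\dist}{dist}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{thm}{Theorem}

\title[Size and Accuracy of Representations of Quantile Sets]{Size versus
Accuracy in the Representation of Quantile Sets by Vector Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A set approximates an empirical cone quantile of level $p$ in $\R^d$ with
ratio $\alpha\ge2$ if it lies between the quantiles of levels $\alpha p<1$
and $p$. For line-free polyhedral order cones, some such approximation is the
upper image of a vector linear program of size $(2/(\alpha p))^{O(d/\alpha)}$
times a polynomial in the input size. We prove that the exponent $d/\alpha$
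is optimal in the worst case, up to a factor $\alpha^{o(1)}$. For every
$\varepsilon>0$ and $d\ge c_\varepsilon\alpha^{1+\varepsilon}$ there are
$O_\varepsilon(\alpha^5d)$ points in general position and a level
$p=\Omega_\varepsilon(\alpha^{-3})$ such that all linear and semidefinite
representations of all approximations have size
$\exp(\Omega_\varepsilon(d/\alpha^{1+\varepsilon}))$. Hence polynomial size
always suffices for ratio $d$, but not for ratio $d^{1-\varepsilon}$. Tukey
depth regions are included. The lower bound needs no complexity-theoretic
hypothesis; it uses a recent rank bound of Pelleriti and Pokutta.

\smallskip\noindent
\textbf{Key words and phrases:} multivariate quantiles, Tukey depth, vector
linear programming, extended formulations
\end{abstract}
\maketitle

\noindent
Consider a data set $X=\{x^1,\dots,x^N\}\subseteq\R^d$ and a line-free
polyhedral convex cone $C\subseteq\R^d$ with dual cone $C^+$. For
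$p\in(0,1)$, the \emph{empirical lower $C$-quantile} of Hamel and Kostner
\cite{HK} can be written as
\[
 Q(p)\coloneqq\bigl\{z\in\R^d \bigm|
 \#\{i\mid w\T x^i\le w\T z\}\ge Np
 \text{ for all } w\in C^+\setminus\{0\}\bigr\}.
\]
These sets shrink as $p$ grows. For $C=\{0\}$ they are the Tukey depth
regions \cite{Tukey}.

L\"ohne and Wei{\ss}ing \cite{LW} read off inequalities for $Q(p)$ from a
solution to the geometric dual of a vector linear program (VLP) with $N$
variables. The program is small, but its solution can be exponentially long in
$d$. To work with quantiles in high dimension, one would like a small VLP
whose upper image is itself close to $Q(p)$. Membership tests and linear
optimization would then each require a single small linear program. For a
quantile, closeness is naturally measured in the level. Given $\alpha\ge2$
with $\alpha p<1$, we call $P$ an \emph{$\alpha$-approximation} of $Q(p)$ if
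\[
 Q(\alpha p)\subseteq P\subseteq Q(p).
\]

A \emph{linear representation of size $s$} expresses $P$ as an affine image
of a polyhedron defined by $s$ inequalities and any number of equations. In a
\emph{semidefinite representation of size $s$}, the inequalities are replaced
by a linear matrix inequality of order $s$. The \emph{upper image} of a
minimization VLP is the image of its feasible set plus $C$. It has a linear
representation whose size is the number of inequality constraints plus the
number of generators of $C$. Sampling gives the following upper bound.

\begin{prop}\label{upper}
Let $C$ have $g$ generators, and let $\alpha\ge2$ and $\alpha p<1$. Some
$\alpha$-approximation of $Q(p)$ is the upper image of a VLP and has a linear
representation of size at most
\[
 c\,(N+g)\,d\ln(N+1)\,\Bigl(\frac{2}{\alpha p}\Bigr)^{cd/\alpha},
\]
where $c$ is an absolute constant.
\end{prop}

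\begin{proof}
Closed halfspaces cut out at most $A\coloneqq(N+1)^{d+1}$ subsets of $X$.
Call such a subset \emph{light} if it has fewer than $Np$ points and
\emph{heavy} if it has at least $N\alpha p$ points. Draw $s$ independent
uniform points of $X$. They avoid a given light set $S$ with probability at
least $(1-p)^s\ge e^{-2ps}$. Conditionally on this event, they are independent
and uniform in $X\setminus S$, where every heavy set has relative size at
least $\alpha p/2$. By the $\varepsilon$-net theorem \cite{HW,BEHW}, for some
$s=O(\frac d{\alpha p}\ln\frac2{\alpha p})$ they then meet all heavy sets with
probability at least $1/2$.

Draw $\lfloor2e^{2ps}\ln A\rfloor+1$ such samples independently, and keep
those which meet all heavy sets, say $X_1,\dots,X_k$. With positive
probability every light set is avoided by one of them. Let
$P=\bigcap_j(\conv X_j+C)$. This is the upper image of
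\begin{equation}\label{vlp}\tag{VLP}
 \min\nolimits_C\ z\qquad\text{s.t.}\quad z\in\conv X_j+C\quad(j=1,\dots,k),
\end{equation}
and it has a linear representation of size at most $k(N+g)$.

By separation, $z\notin\conv X_j+C$ holds exactly if
$\{x\mid w\T x\le w\T z\}$ misses $X_j$ for some $w\in C^+\setminus\{0\}$.
This is impossible for $z\in Q(\alpha p)$, and it happens for some $j$ if
$z\notin Q(p)$.
\end{proof}

If $p\le1/N$, then $Q(p)=\conv X+C$. So for $\alpha\ge d$ the size is
polynomial in $N$, $g$ and $d$ at every level.

The purpose of this article is to show that, in the worst case, nothing
essentially better than \eqref{vlp} exists, even with semidefinite
constraints. For $d\ge c_\varepsilon\alpha^{1+\varepsilon}$ we construct data
and a level $p=\Omega_\varepsilon(\alpha^{-3})$ for which every
$\alpha$-approximation needs size
$\exp(\Omega_\varepsilon(d/\alpha^{1+\varepsilon}))$.

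We reduce this to a known bound for Hamming distances, denoted by $\dist$. A
finite family of words in $\F_2^m$ is \emph{$2\kappa$-wise uniform} if any
$2\kappa$ coordinates of a uniformly chosen member are independent uniform
bits. Repetitions in the family are allowed.

\begin{prop}[Pelleriti and Pokutta]\label{rank}
There is an absolute constant $c_0>0$ with the following property. Let $Y$ and
$(\Gamma(a))_a$ be $2\kappa$-wise uniform families in $\F_2^m$, where
$2\le2\kappa\le m$. Suppose that $P$ contains points $z^y$, $y\in Y$, and that
affine functions $\psi_a$, nonnegative on $P$, satisfy
\begin{equation}\label{slack}
 \psi_a(z^y)=\frac{\dist(y,\Gamma(a))}m-\frac1{32}.
\end{equation}
Then every linear or semidefinite representation of $P$ has size at least
$c_0e^{c_0\kappa}-1$.
\end{prop}

Indeed, the nonnegative rank and the positive semidefinite rank of the matrix
\eqref{slack} are at least $c_0e^{c_0\kappa}$ by
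\cite[Main Theorem~1 and Example~1.2]{PP}. A representation of size $s$ bounds
the corresponding rank by $s+1$; see \cite{Yan,GPT} and
\cite[Theorem~2.4]{PP}.

The difficulty is to make the points $z^y$ deep. Think of the data points as
linear conditions on the weight vector $w$. Each $\psi_a$ will come from a
vector $w^a$ that violates few conditions. A mixture of $\alpha$ such vectors
violates at most $\alpha$ times as many. We must control \emph{all} vectors
with that many violations, using only about $\alpha\kappa$ coordinates. First
we encode sparse distributions on bit strings with few coordinates, so that
their marginals can be compared by linear equations (Lemmas~\ref{hash} and
\ref{glue}). Next we construct a code for which no locally consistent family of
sparse distributions comes close to a word of $Y$ (Lemma~\ref{code}). Finally
we turn the resulting linear system into data.

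Fix an integer $r\ge2$, and let the integer $\ell$ be sufficiently large in
terms of $r$. In the construction, $O(\cdot)$ and $o(\cdot)$ refer to
$\ell\to\infty$ with $r$ fixed, uniformly in all other parameters. Put
\[
 \delta\coloneqq\ell^{-2r-2},\qquad L\coloneqq\delta2^\ell,\qquad
 b\coloneqq40\ell,\qquad t\coloneqq3b+2\ell=122\ell.
\]
Let $V=U_1\oplus U_2\oplus U_3$, where each $U_j$ is an $\F_2$-space of
dimension $t$, and let $\pi_j$ be the projection onto $U_j$. We write
$[M]=\{1,\dots,M\}$. The image of a measure $\nu$ under a map $\pi$ is denoted
by $\pi\nu$, and $\|\cdot\|$ is the $\ell_1$-norm.

Given maps $h_1,\dots,h_M$ on $V$ and a tuple $I=(\sigma_1,\sigma_2,\dots)$
over $[M]$, put $h_I\coloneqq(h_{\sigma_1},h_{\sigma_2},\dots)$. Below, $I$
ranges over $[M]^r$ and $J$ over $[M]^{r+1}$, with the uniform distributions.

\begin{lem}\label{hash}
There are $\F_2$-linear maps $h_1,\dots,h_M\colon V\to\Sigma$ with
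\[
 b\le M\le\ell^{O(1)},\qquad|\Sigma|\le2^{(r+1)\ell/r^2}\ell^{O(1)}
\]
and the following property. Every $\Lambda\subseteq V$ with
$|\Lambda|\le2^\ell$ has subsets $\Lambda_I$ such that $h_I$ is injective on
$\Lambda_I$ and $\Pr_I(u\notin\Lambda_I)\le\delta$ for each $u\in\Lambda$.
\end{lem}

\begin{proof}
Let $k=\lceil(2r+5)\log_2\ell\rceil$ and $k'=\lceil\ell/(r^2k)\rceil+1$. Put
$M=2^{(r+1)k}$, $B=2^{rk}$, $K=B^{k'}$ and $\Sigma=\F_M^{k'}$. The stated size
bounds hold, and $K-1>2^{\ell/r}$. Regard the elements of $V$ as polynomials
of degree less than $3t$ with coefficients in $\F_2\subseteq\F_M$. Choose an
irreducible polynomial $q$ of degree $3t$ over $\F_M$, identify $[M]$ with
$\F_M$, and define
\[
 h_\sigma(u)\coloneqq\bigl((u^{B^i}\bmod q)(\sigma)\bigr)_{0\le i<k'}.
\]
These maps are $\F_2$-linear because $B$ is a power of two. The expansion
theorem of Guruswami, Umans and Vadhan \cite[Theorem~3.3]{GUV} states that
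\[
 \sum_\sigma|h_\sigma(S)|\ge\bigl(M-(3t-1)(B-1)k'\bigr)|S|
 \qquad\text{whenever }|S|\le K.
\]
Put $\delta_0=3tk'2^{-k}$, so that $4r\delta_0\le\delta$. At most
$2(|S|-|h_\sigma(S)|)$ elements of $S$ collide with another element of $S$
under $h_\sigma$. Hence, for $|S|\le K$, a uniform $u\in S$ has a collision in
$S$ under a uniform $\sigma$ with probability at most $2\delta_0$.

Now let $u$ be uniform in an arbitrary nonempty set $F\subseteq V$, and let
$F'$ be its fibre in $F$ under $h_\sigma$. We claim that
\begin{equation}\label{fibre}
 |F'|-1\le\frac{|F|-1}{K-1}
\end{equation}
with probability at least $1-4\delta_0$. For $|F|\le K$ this has just been
shown. Otherwise, extend $u$ to a uniformly random $K$-subset $S$ of $F$. If
\eqref{fibre} fails, $u$ has a collision in $S$ with conditional probability
at least $1-(1-\frac1{K-1})^{K-1}\ge\frac12$. Given $S$, the element $u$ is
uniform in $S$, so the claim follows.

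Apply the claim $r$ times, starting from $F=\Lambda$. At each step $u$ is
conditionally uniform in its current fibre. Since $(K-1)^r>2^\ell$, the last
fibre is $\{u\}$ with probability at least $1-\delta$. Thus some fixed
$u\in\Lambda$ has a collision in $\Lambda$ for at most a fraction $\delta$ of
all $I$. Construct the subsets for $\Lambda\setminus\{u\}$ by induction, and
add $u$ whenever it has no collision.
\end{proof}

We fix these maps, and one choice of subsets $\Lambda_I$ for each $\Lambda$. A
\emph{sketch} is a family $\phi=(\phi_I)_I$ of probability distributions on
$\Sigma^r$. It is \emph{sparse} if each $\phi_I$ has at most $L$ atoms. A
probability distribution $f$ on $V$ has the sketch $(h_If)_I$, but a sketch
need not arise in this way.

For a sparse sketch $\phi$, consider
\[
 \Lambda\coloneqq\bigl\{u\in V\bigm|
 \Pr\nolimits_I\bigl(\phi_I(h_Iu)>0\bigr)>2\delta\bigr\}.
\]
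Then $|\Lambda|<2^\ell$. Otherwise Lemma~\ref{hash}, applied to $2^\ell$
elements of $\Lambda$, would show that $\phi_I$ has on average more than
$\delta2^\ell=L$ atoms. Define $g_I(u)\coloneqq\phi_I(h_Iu)$ for
$u\in\Lambda_I$, and $g_I(u)\coloneqq0$ otherwise. We have
\begin{equation}\label{regular}
 \sum_ug_I(u)\le1\ \text{ for all }I,\qquad
 \Pr\nolimits_I\bigl(g_I(u)\ne\phi_I(h_Iu)\bigr)\le2\delta
 \ \text{ for all }u\in V.
\end{equation}
The second bound follows from Lemma~\ref{hash} if $u\in\Lambda$, and from the
definition of $\Lambda$ if not. We call $\nu\coloneqq\E_Ig_I$ the
\emph{decoding} of $\phi$. It depends only on $\phi$, has mass at most one,
and has at most $2^\ell$ atoms. If $\phi$ is the sketch of $f$, then $\Lambda$
contains the support of $f$ and $\nu\ge(1-\delta)f$. In this case
\begin{equation}\label{explicit}
 \|\nu-f\|\le2\delta.
\end{equation}

Let $u^1,\dots,u^{3t}$ be a basis of $V$, and let $\Pi_i$ be the projection
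onto the span of its first $i$ vectors along the remaining ones. Write
$I\prec J$ if $I$ arises from $J$ by deleting one entry. Sketches
$\phi^{(0)},\dots,\phi^{(3t)}$ form a \emph{chain} for this basis if, for each
$J$, some probability distribution $\mu_J$ on $V$ satisfies
\begin{equation}\label{chain}
 h_I\Pi_i\mu_J=\phi_I^{(i)}\qquad\text{for all $i$ and all $I\prec J$.}
\end{equation}

This condition has a short linear description. For each $J$, take the layered
network with nodes $(i,s)\in\{0,\dots,3t\}\times\Sigma^{r+1}$ and two arcs
leaving $(i-1,s)$, one to $(i,s)$ and one to $(i,s+h_Ju^i)$. Paths from
$(0,0)$ to the last layer correspond to elements $u\in V$, and the path of $u$
visits the nodes $(i,h_J\Pi_iu)$. A nonnegative unit flow decomposes into such
paths. So $\mu_J$ exists exactly if there is a unit flow whose node loads in
layer $i$ have the marginals $\phi^{(i)}_I$, $I\prec J$. Altogether this takes
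$|\Sigma|^{r+1}\ell^{O(1)}$ variables and constraints.

\begin{lem}\label{glue}
Let $\nu_0,\dots,\nu_{3t}$ be the decodings of a chain of sparse sketches.
Then $\|\Pi_i\nu_{3t}-\nu_i\|\le4\tau$ for $1\le i\le3t$, where
\[
 \tau\coloneqq3t\bigl(4(r+1)\delta\bigr)^{1/(r+1)}=o(1).
\]
\end{lem}

\begin{proof}
Put $\beta=4(r+1)\delta$. Suppose that $S\subseteq[M]^r$ has density $s$. By
the Loomis--Whitney inequality \cite{Loomis}, the set of $J$ with $I\in S$ for
all $I\prec J$ has density at most $s^{(r+1)/r}$. Moreover,
$\min\{\beta,s^{(r+1)/r}\}\le\beta^{1/(r+1)}s$. Integrating over the level sets
of a function $g\ge0$ on $[M]^r$, we obtain
\begin{equation}\label{lw}
 \E_J\Bigl[\mathbf 1_{B}(J)\min_{I\prec J}g(I)\Bigr]
 \le\beta^{1/(r+1)}\,\E_Ig(I)
\end{equation}
for every $B\subseteq[M]^{r+1}$ of density at most $\beta$.

For $i\ge1$ let $g^i_I$ be the functions used to decode $\phi^{(i)}$, and let
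$g^0_I$ be the unit mass at $0$. Call $(u,J)$ \emph{$i$-regular} if
$g^i_I(u)=\phi^{(i)}_I(h_Iu)$ for all $I\prec J$. Every pair $(0,J)$ is
$0$-regular. For an $i$-regular pair, \eqref{chain} gives
\begin{equation}\label{dominate}
 (\Pi_i\mu_J)(u)\le\min_{I\prec J}g^i_I(u).
\end{equation}

Choose $J$ uniformly and then $\bar u$ according to $\mu_J$. Say that a failure
occurs at time $i$ if $(\Pi_i\bar u,J)$ is not $i$-regular. Fix $i\ge1$. For
$u\in\Pi_{i-1}V$, let $B_u$ consist of those $J$ for which $(u,J)$ or
$(u+u^i,J)$ is not $i$-regular. By \eqref{regular}, $B_u$ has density at most
$\beta$. By \eqref{dominate} and \eqref{lw}, the first failure occurs at time
$i$ with probability at most
\[
 \sum_u\E_J\Bigl[\mathbf 1_{B_u}(J)\min_{I\prec J}g^{i-1}_I(u)\Bigr]
 \le\beta^{1/(r+1)}\,\E_I\sum_ug^{i-1}_I(u)\le\beta^{1/(r+1)}.
\]
So the probability of any failure is at most $\tau$.

Let $\mu=\E_J\mu_J$. By \eqref{dominate}, the event that $\Pi_i\bar u=u$ and no
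failure occurs has probability at most $\nu_i(u)$. Thus the positive part of
$\Pi_i\mu-\nu_i$ has mass at most $\tau$. The negative part has no larger mass,
as $\|\nu_i\|\le1$. Hence $\|\Pi_i\mu-\nu_i\|\le2\tau$. Combining this bound
for $i$ and for $3t$ proves the lemma.
\end{proof}

We turn to the code. Let $\kappa\ge1$ be an arbitrary integer, and put
$D\coloneqq M^r$ and $n\coloneqq400D^2\kappa$. Take three disjoint parts of
$n$ vertices each. For every $I$, partition the vertices into $n$ triples, each
meeting all three parts. We call these triples the \emph{edges of type $I$}.
The family $E$ of all edges has $Dn$ members, and each vertex lies in one edge
of each type.

The partitions can be chosen so that
\begin{equation}\label{private}
 \text{any $s$ edges, $1\le s\le2\kappa$, cover some vertex exactly once.}
\end{equation}
To see this, match the first part to the other two by independent uniform
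bijections for each $I$. If $s\ge2$ edges violate \eqref{private}, they cover at
most $\lfloor s/2\rfloor$ vertices of each part. The probability that such $s$
edges exist is at most
\[
 \binom n{\lfloor s/2\rfloor}^{3}\binom{D\lfloor s/2\rfloor}{s}
 \Bigl(\frac s{2n}\Bigr)^{2s}
 \le\Bigl(\frac{e^{5/2}}2\,D\sqrt{\frac s{2n}}\Bigr)^s\le3^{-s},
\]
and these bounds sum to less than one.

The rank of $h_I$ is at most $2\ell$, so $U_j\cap\ker h_I$ has dimension at
least $3b$. Choose a linear map $A_I\colon V\to\F_2^{3b}$ that is surjective on
each of these three subspaces. Given \emph{tables}
$T_{e,j}\colon\Sigma^r\to\F_2^b$, define for an edge $e$ of type $I$ and
$u\in V$
\[
 \Gamma_e(u)\coloneqq A_Iu+\bigl(T_{e,1}(h_I\pi_1u),\,T_{e,2}(h_I\pi_2u),\,
 T_{e,3}(h_I\pi_3u)\bigr)\in\F_2^{3b}.
\]
A \emph{labeling} $a$ assigns to each vertex $v$ of part $j$ an element
$a_v\in U_j$. With $a_e\coloneqq\sum_{v\in e}a_v$ and $m\coloneqq3b|E|$, its
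codeword is $\Gamma(a)\coloneqq(\Gamma_e(a_e))_{e\in E}\in\F_2^m$.

For any tables, the family $(\Gamma(a))_a$ is $2\kappa$-wise uniform. Indeed,
among at most $2\kappa$ edges, choose by \eqref{private} a vertex $v$ that lies
in only one edge $e$. Suppose that $v$ is in part $j$ and $e$ has type $I$.
Adding an independent uniform element of $U_j\cap\ker h_I$ to $a_v$ preserves
the uniform distribution on labelings. It adds a uniform word to
$\Gamma_e(a_e)$ and does not affect the other chosen edges. Induction on the
number of edges gives the assertion.

Let $Y\subseteq\F_2^m$ be the image of a linear map $\F_2^n\to\F_2^m$ of which
any $2\kappa$ coordinate functions are linearly independent. A random map has
this property with positive probability, since $b\le D$ gives
\[
 \sum_{s\le2\kappa}\binom ms\le\Bigl(\frac{em}{2\kappa}\Bigr)^{2\kappa}
 \le(2000D^4)^{2\kappa}<2^n.
\]
Then $Y$ is $2\kappa$-wise uniform and $|Y|\le2^n$. For $y=(y_e)_{e\in E}\in Y$
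put
\[
 W_e(y)\coloneqq\{u\in V\mid\dist(\Gamma_e(u),y_e)\le b/4\}.
\]

\begin{lem}\label{code}
The tables can be chosen so that the following holds. For each vertex $v$, in
part $j$, let $\nu_v$ be a measure on $U_j$ with mass at most one and at most
$2^\ell$ atoms. For each edge $e$, let $\rho_e$ be a measure on $V$ such that
$\pi_j\rho_e\le\nu_v$ whenever $v\in e$ is in part $j$. Then, for all $y\in Y$,
\[
 \frac1{|E|}\sum_{e\in E}\rho_e(W_e(y))\le3\delta+\frac{200}D=o(1).
\]
\end{lem}

\begin{proof}
Choose all table entries independently and uniformly. Fix $y\in Y$ and a set
$S$ of vertex--label pairs with at most $2^\ell$ labels per vertex. Let
$V_e(S)$ consist of all sums of three labels which $S$ assigns to the three
vertices of $e$, one to each. Thus $|V_e(S)|\le8^\ell$. For $e$ of type $I$,
call the table position $(e,j,s)$ \emph{marked} if $s=h_I\pi_ju$ for some
$u\in V_e(S)\cap W_e(y)$.

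The set $S$ determines at most $D|S|$ positions that can be marked. If
$(e,j,s)$ is marked, then $T_{e,j}(s)$ is within distance $b/4$ of the $j$th
block of $A_Iu+y_e$ for some $u\in V_e(S)$. These latter events are
independent for distinct positions. By Hoeffding's inequality, each has
probability at most $8^\ell\exp(-b/8)\le\exp(-2\ell)/D$. So, with
$k=50(|S|+n)$, at least $k$ positions are marked with probability at most
\[
 \binom{D|S|}k\Bigl(\frac{\exp(-2\ell)}D\Bigr)^k\le\exp(-100\ell(|S|+n)).
\]
The number of sets $S$ of size $i$ is at most
$(3n2^t)^i/i!\le\exp(3n+85\ell i)$. Since $|Y|\le2^n$, a union bound yields
tables for which at most $50(|S|+n)$ positions are marked, for all $y$ and $S$.

Now let measures be given as in the statement. Apply Lemma~\ref{hash} to the
support of each $\nu_v$ to obtain sets $\Lambda^v_I$. For $e$ of type $I$,
discard from $\rho_e$ every $u$ that has a component outside the corresponding
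$\Lambda^v_I$. Each vertex lies in one edge of each type, so the total mass
discarded is at most $3n\delta D$.

Charge each remaining atom $u\in W_e(y)$ of $\rho_e$ to a triple $(e,v,a)$,
where $v\in e$ and $a$ is the component of $u$ at $v$. Choose $v$ so that
$\nu_v(a)$ is smallest. The total mass charged to $(e,v,a)$ is at most
$\nu_v(a)$.

For $\theta>0$ let $S_\theta=\{(v,a)\mid\nu_v(a)\ge\theta\}$. If $u$ is charged
to $(e,v,a)$ and $\nu_v(a)\ge\theta$, then $u\in V_e(S_\theta)$. Hence the
position $(e,j,h_Ia)$ is marked for $S_\theta$, where $j$ is the part of $v$.
Distinct charged triples give distinct positions, because $h_I$ is injective on
$\Lambda^v_I$. The total charge is therefore at most
\[
 \int_0^150(|S_\theta|+n)\,d\theta\le200n.
\]
Division by $|E|=Dn$ completes the proof.
\end{proof}

Fix such tables. We now set up a linear system. Its unknowns are a number
$w_0$, a sketch $\phi^v$ for each vertex $v$, and the following objects for
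each edge $e$, whose type we denote by $I$.
\begin{enumerate}
\item[(i)] A sketch $\phi^e$.
\item[(ii)] For each $v\in e$, in part $j$, a chain together with its flows,
for a fixed basis with $\Pi_t=\pi_j$. We require $\phi^{(t)}=\phi^v$ and
$\phi^{(3t)}=\phi^e$.
\item[(iii)] For each $i\in[3b]$, a probability distribution $f_{e,i}$, a chain
with its flows, and a number $w_{e,i}$, related as follows. The $i$th bit
$\Gamma_{e,i}(u)$ depends only on the value of a nonzero linear map
$u\mapsto(h_I\pi_ju,(A_Iu)_i)$. Let $k$ be its rank, and fix a basis whose last
$3t-k$ vectors span its kernel. Then $\Gamma_{e,i}=\Gamma_{e,i}\circ\Pi_k$ and
$|\Pi_kV|\le2|\Sigma|^r$. We require that $f_{e,i}$ be a distribution on
$\Pi_kV$ with sketch $\phi^{(k)}$, that $\phi^{(3t)}=\phi^e$, and that
\[
 w_{e,i}=\sum_uf_{e,i}(u)(-1)^{\Gamma_{e,i}(u)}.
\]
\end{enumerate}
Multiply all constant terms by $w_0$, and write each equation as two
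inequalities. Every condition then has the form $w\T\xi\ge0$, where $w$ is the
vector of unknowns. We call $\xi$ a \emph{constraint vector}.

The \emph{block} of $e$ consists of the unknowns in (i)--(iii) and the three
sketches $\phi^v$, $v\in e$. The constraints of $e$ say that these objects are
sketches, flows and distributions with the stated relations. For some integer
\begin{equation}\label{H}
 H\le|\Sigma|^{r+1}\ell^{O(1)}\le2^{(1+1/r)^2\ell}\ell^{O(1)},
\end{equation}
each edge has at most $H$ unknowns in its block and at most $H$ constraints. In
total there are at most $1+|E|H\le401D^3H\kappa$ unknowns. For any
$d\ge401D^3H\kappa$ we regard $w$ as an element of $\R^d$ by adding unused
coordinates.

Each labeling $a$ gives a solution $w^a\in\{0,\pm1\}^d$ with $w^a_0=1$ and
$w^a_{e,i}=(-1)^{\Gamma_{e,i}(a_e)}$. In this solution all distributions are
point masses, and every flow of the edge $e$ follows the path of $a_e$. So each
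block of $w^a$ has at most $H_0$ nonzero entries, where
$1\le H_0\le\ell^{O(1)}$.

Put $\lambda\coloneqq\sqrt{2\ln(LH)}=O(\sqrt\ell)$, and define a random vector
$\xi\in\R^d$ as follows. In the first two cases, lists are padded with zero
vectors to length $H$, and all choices are uniform.
\begin{itemize}
\item With probability $1/4$, choose an edge and one of its constraint vectors.
\item With probability $1/(4L)$, choose an edge and the negative of one of the
unit vectors of its block.
\item With probability $1/4$, let $\xi_0=\lambda\sqrt m$, let the $m$
coordinates $\xi_{e,i}$ be independent standard normal, and let all other
coordinates vanish.
\item With the remaining probability, which is at least $1/4$, let $\xi=0$.
\end{itemize}
By the Gaussian tail bound, every labeling satisfies
\begin{equation}\label{honest}
 \Pr\bigl((w^a)\T\xi<0\bigr)\le\frac{H_0}{4LH}+\frac{\exp(-\lambda^2/2)}4
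 \le\frac{H_0}{LH}.
\end{equation}
Put $p_1\coloneqq1/(4\ell^2H)$, and define $\zeta^y\in\R^d$ for $y\in Y$ by
\[
 w\T\zeta^y=\frac78w_0-\frac1m\sum_{e,i}(-1)^{y_{e,i}}w_{e,i}.
\]

\begin{lem}\label{valid}
If $w\in\R^d$ and $\Pr(w\T\xi<0)<p_1$, then $w\T\zeta^y\ge0$ for all $y\in Y$.
\end{lem}

\begin{proof}
A standard normal variable is below $-1$ with probability greater than $1/8$,
and $4p_1<1/8$. The Gaussian case in the definition of $\xi$ therefore forces
\begin{equation}\label{norm}
 \Bigl(\sum_{e,i}w_{e,i}^2\Bigr)^{1/2}\le\lambda\sqrt m\,w_0.
\end{equation}
If $w_0=0$, then $w\T\zeta^y=0$. Otherwise we may assume $w_0=1$.

Call an edge \emph{bad} if one of its constraints is violated or its block has
more than $L$ positive entries, and \emph{good} otherwise. Each bad edge
contributes at least $1/(4H|E|)$ to $\Pr(w\T\xi<0)$. So at most $|E|/\ell^2$
edges are bad. By \eqref{norm} and the Cauchy--Schwarz inequality,
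\begin{equation}\label{bad}
 \frac1m\sum_{e\text{ bad}}\sum_i|w_{e,i}|\le\frac\lambda\ell=o(1).
\end{equation}

All sketches in the block of a good edge $e$ are sparse. Let $\nu_e$ be the
decoding of $\phi^e$. If a vertex $v$ of part $j$ lies in a good edge, let
$\nu_v$ be the restriction to $U_j$ of the decoding of $\phi^v$. Otherwise let
$\nu_v=0$. For good $e$ and $v\in e$, Lemma~\ref{glue} and (ii) show that the
positive part of $\pi_j\nu_e-\nu_v$ has mass at most $4\tau$. Scale $\nu_e$
down on the fibres of $\pi_1$, $\pi_2$ and $\pi_3$ in turn. This gives a measure
$\rho_e\le\nu_e$ with $\|\nu_e-\rho_e\|\le12\tau$ and $\pi_j\rho_e\le\nu_v$.
With $\rho_e=0$ for bad edges, the hypotheses of Lemma~\ref{code} hold.

For good $e$, Lemma~\ref{glue}, \eqref{explicit} and (iii) give
$\|\Pi_k\nu_e-f_{e,i}\|\le4\tau+2\delta$. Hence
\[
 \Bigl|w_{e,i}-\sum_u\rho_e(u)(-1)^{\Gamma_{e,i}(u)}\Bigr|
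 \le16\tau+2\delta=o(1).
\]
As $\|\rho_e\|\le1$, it follows that
\begin{align*}
 \frac1{3b}\sum_i(-1)^{y_{e,i}}w_{e,i}
 &\le\sum_u\rho_e(u)\Bigl(1-\frac{2\dist(\Gamma_e(u),y_e)}{3b}\Bigr)+o(1)\\
 &\le\frac56+\rho_e(W_e(y))+o(1).
\end{align*}
Averaging over the edges and using Lemma~\ref{code} and \eqref{bad}, we obtain
$w\T\zeta^y\ge\frac78-\frac56-o(1)>0$.
\end{proof}

It remains to pass from $\xi$ to a data set. This gives the main result.

\begin{thm}
For every $\varepsilon>0$ there is a constant $c_\varepsilon\ge1$ with the
following property. For every $\alpha\ge2$ there is a level $p$ with
$1/(c_\varepsilon\alpha^3)\le p<1/\alpha$ such that, for every
$d\ge c_\varepsilon\alpha^{1+\varepsilon}$ and every line-free polyhedral convex
cone $C\subseteq\R^d$, some set $X\subseteq\R^d$ of at most
$c_\varepsilon\alpha^5d$ points in general position satisfies the following.
Every linear or semidefinite representation of a set $P$ with
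$Q(\alpha p)\subseteq P\subseteq Q(p)$ has size at least
\[
 \exp\Bigl(\frac{d}{c_\varepsilon\,\alpha^{1+\varepsilon}}\Bigr).
\]
\end{thm}

\begin{proof}
We may assume $\varepsilon\le1/4$. Choose $r$ with
$(1+1/r)^3\le(1+\varepsilon)(1-1/r)$. Let $\ell$ be the least integer that
exceeds a sufficiently large constant depending on $r$ and satisfies
$2^{(1-1/r)\ell}\ge\alpha$. Put
\[
 p_0\coloneqq\frac{2H_0}{LH},\qquad p\coloneqq3p_0,\qquad
 \kappa\coloneqq\Bigl\lfloor\frac d{401D^3H}\Bigr\rfloor.
\]
The numbers $D$, $H$, $H_0$ and $L$, and hence $p$, depend only on $r$ and
$\ell$. By \eqref{H}, both $401D^3H$ and $L$ are at most
$2^{(1+1/r)^3\ell}=O_\varepsilon(\alpha^{1+\varepsilon})$. Thus
$1/p_0=O_\varepsilon(\alpha^{5/2})$. If $c_\varepsilon$ is large, then also
$\kappa\ge1$ and $\kappa=\Omega_\varepsilon(d/\alpha^{1+\varepsilon})$.
Moreover,
\begin{equation}\label{ratio}
 \frac{p_1}{p_0}=\frac L{8\ell^2H_0}\ge2^\ell\ell^{-O(1)}\ge24\alpha.
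\end{equation}
In particular $\alpha p<1$.

Put $R\coloneqq16\lambda\sqrt d$ and $z^y\coloneqq R\zeta^y$. Let $F$ be the
compact set of Euclidean unit vectors $w$ with $w\T z^y\le-1$ for some
$y\in Y$. By Lemma~\ref{valid}, $\Pr(w\T\xi<0)\ge p_1$ on $F$. The sets
\[
 \{w\mid\Pr(w\T\xi<-\theta)>p_1/2\},\qquad\theta>0,
\]
are open by Fatou's lemma. They increase as $\theta\downarrow0$ and cover $F$,
so one of them contains $F$. Fix its $\theta$, and choose $\omega>0$ with
$\omega\theta\ge\max_y\|z^y\|_2$. Define
\[
 Z\coloneqq\omega\xi+G,
\]
where $G$ is a standard normal vector independent of $\xi$.

We claim that
\begin{equation}\label{deep}
 \Pr(w\T Z\le w\T z^y)\ge p_1/4\qquad\text{for all $w\ne0$ and $y\in Y$.}
\end{equation}
Let $w$ be a unit vector. If $w\T z^y>-1$, use the event that $\xi=0$ and
$w\T G\le-1$, which has probability at least $1/32$. Otherwise $w\in F$, and we
use the event that $w\T\xi<-\theta$ and $w\T G\le0$. This proves \eqref{deep}.
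On the other hand, \eqref{honest} and $\|w^a\|_2\le\sqrt d$ give
\begin{equation}\label{shallow}
 \Pr\bigl((w^a)\T Z\le-R/16\bigr)\le\frac{H_0}{LH}+\exp(-\lambda^2/2)\le p_0.
\end{equation}

Take $N=O(d/p_0^2)=O_\varepsilon(\alpha^5d)$ independent copies of $Z$. By the
Vapnik--Chervonenkis theorem in its sharp form \cite{LLS}, with positive
probability the empirical measure of every closed halfspace is within $p_0$ of
its probability. Since $Z$ has a density, the sample is almost surely in
general position. Fix a sample $X$ with both properties.

We may assume that all $w^a$ lie in $C^+$. Indeed, $C^+$ has an interior point
because $C$ is line-free. Choose an invertible linear map that sends the unit
vector of the coordinate $w_0$ to this point and all other unit vectors close to
zero. As $w^a_0=1$, it sends every $w^a$ into $C^+$. Apply its inverse transpose
to $X$ and to the points $z^y$. All scalar products are then preserved.

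By \eqref{deep} and \eqref{ratio}, every closed halfspace with $z^y$ on its
boundary contains a fraction at least $p_1/4-p_0\ge p_1/8\ge\alpha p$ of $X$.
Hence $z^y\in Q(\alpha p)\subseteq P$. By \eqref{shallow}, the halfspace
$\{x\mid(w^a)\T x\le-R/16\}$ contains a fraction at most $2p_0<p$ of $X$.
Therefore
\[
 \psi_a(z)\coloneqq\frac{(w^a)\T z}{2R}+\frac1{32}
\]
is nonnegative on $Q(p)\supseteq P$. Finally,
\[
 \psi_a(z^y)=\frac12\Bigl(\frac78-1+\frac{2\dist(y,\Gamma(a))}m\Bigr)+\frac1{32}
 =\frac{\dist(y,\Gamma(a))}m-\frac1{32}.
\]
Proposition~\ref{rank} gives the lower bound $c_0e^{c_0\kappa}-1$. This implies
the assertion when $c_\varepsilon$ is sufficiently large.
\end{proof}

The two bounds are easiest to compare for Tukey depth regions, $C=\{0\}$, and
for the componentwise order, $C=\R^d_+$. For each fixed $\alpha\ge2$, however
large, there are a fixed level and data sets of $O(d)$ points whose smallest
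$\alpha$-approximations have size $2^{\Theta(d)}$. Next fix $0<\gamma<1$, and
take the worst case over all data sets of at most $d^6$ points and all levels
$p<d^{-\gamma}$. Proposition~\ref{upper} and the Theorem, with $\varepsilon$
arbitrarily small, show that the least size of a $d^\gamma$-approximation is
\[
 \exp\bigl(d^{\,1-\gamma+o(1)}\bigr)\qquad(d\to\infty).
\]
This holds for linear and for semidefinite representations. So the best ratio
that polynomial size can guarantee is $d^{1-o(1)}$ or larger, and $d$ is
attained. The remaining factor $\alpha^{o(1)}$ in the exponent is not
determined here. The Theorem also concerns specially constructed data at levels
of order roughly $\alpha^{-2}$; it makes no claim about every distribution or
every pair of levels.

We close with the relation to earlier work. The methods of \cite{LW,LMM,FLMN}
describe quantile sets or depth regions exactly, by listing halfspaces. The use
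of convex hulls of random subsets to capture deep points is known from
randomized Tverberg partitions \cite{Sob,HZ} and from \cite{HLO}.
Proposition~\ref{upper} adapts that idea. Hardness results for approximating the
least number of violated linear inequalities, starting with \cite{ABSS}, concern
algorithms and rest on complexity-theoretic hypotheses. Unconditional size
bounds were proved for combinatorial polytopes and optimization problems in
\cite{LRS,GJW,PP}, among others. There the representation is exact, or its error
is measured in the objective value, whereas here the error is measured in the
level. The analytic input to our lower bound, Proposition~\ref{rank}, is due to
\cite{PP}, where sparse hypergraphs also supply the bounded independence.
Creating large approximation gaps with expanding bipartite graphs goes back at
least to Umans \cite{Umans}, and the linearity of the maps from \cite{GUV} was
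observed by Cheraghchi \cite{Cher}. The contribution of the present article is
the construction in Lemmas~\ref{glue}--\ref{valid}, which separates the levels by
a factor $\alpha$ at the cost of a factor $\alpha^{1+o(1)}$ in the dimension.

\end{document}
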